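# Singular Continuous Multipliers for Optimal Control Problems with Generic State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider smooth optimal control problems with fixed endpoints, mixed constraints and pure state constraints $q(x,t)\le b(t)$ of finite order. For a Baire generic continuous bound $b$, the costate is proved to be continuous at every $L_1$-local minimum that satisfies a linear independence condition and a controllability condition. The measure associated with the pure constraints is then either zero or purely singular continuous, with Hausdorff dimension 0 and packing dimension 1. No convexity of the functions and no Legendre condition are assumed. The result is obtained from a general theorem on value functions. It also holds in the little Hölder spaces of exponent $s<\min\{2,r\}$, where $r$ is the least order of the constraints, and this range is sharp for every order.

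**Keywords:** Optimal control, Phase constraints, Local maximum principle, Baire category, Singular continuous measure.

## 1 Introduction

The local maximum principle for problems with mixed and pure phase constraints contains two constraint multipliers. Bosch and Gómez [5] gave a condition under which the multiplier of the mixed constraint is a bounded function, while that of the pure constraint remains a measure $\eta$. Their Theorem 6 also asserts that the costate is continuous. It makes no restriction on the order of the pure constraint, which is only required to be continuous in time. This assertion cannot hold in general. Jumps at higher order constraints are classical [15], and Example 10 below has one although it satisfies all the hypotheses of [5].

The structure of $\eta$ has mostly been studied for data that are smooth in time. Hager [13] proved Lipschitz continuity of the costate for convex problems with first order constraints. Conditions excluding jumps are given by Arutyunov, Karamzin and Pereira [2], and conditions excluding a singular component by Aseev [3]. Bonnans and Hermant [4] analyze the jumps for constraints of arbitrary order. In applications one usually looks for a piecewise absolutely continuous costate, as described in the survey [14].

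Two results close to ours come from real analysis. Bruckner and Haussermann [6] showed that the convex envelope of a typical continuous function is continuously differentiable in the interior of the interval. Buczolich [7] extended this to several variables and showed that the contact set has Hausdorff dimension zero. In one variable, this is the first order problem of minimizing $\int\dot y^2$ below an obstacle, with endpoints on the obstacle. The proofs use the explicit geometry of the convex hull, which has no counterpart for nonlinear systems or for higher orders.

In this paper we ask whether the continuity asserted in [5] is true for *most* data of the class considered there. We show that it is, in the sense of category, for constraints of any finite order and for all regular $L_1$-local minima at once (Theorem 8). Regularity means here a two-sided form of condition (20) of [5], applied to both kinds of constraints, together with controllability. The reason for the continuity is that a nonzero $\eta$ is typically a Cantor measure. Thus the typical costate is continuous, but it is not piecewise absolutely continuous unless $\eta=0$. We know of no earlier result on the generic type of this measure in optimal control.

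The use of two incompatible $G_\delta$ properties of measures is borrowed from Simon's theorem on generic singular continuous spectrum [18]. The new step is a penalization argument which needs neither existence nor uniqueness of solutions. It is given in Sections 2 and 3 and applied in Section 4. Section 5 shows that the range of exponents is sharp, that regularity cannot be dropped, and that the result fails for general weak minima.

## 2 A theorem on generic multipliers

Let $T=[0,1]$. We give $\mathbb R^\ell$ the maximum norm and the componentwise order, and write $\mathbf 1=(1,\dots,1)$. For $0\le s<2$, let $E^s$ be the closure of $C^\infty(T,\mathbb R^\ell)$ in the Hölder norm $\|\cdot\|_s$. Thus $E^0=C$ and $E^1=C^1$. A property holds for *generic* $b\in E^s$ if it holds on a residual subset.

We denote by $\mathcal M$ the set of $\ell$-tuples $\eta=(\eta_i)$ of finite nonnegative Borel measures on $T$, with the weak\* topology, which is metrizable on $\mathcal M$. We put $|\eta|=\sum_i\eta_i$ and $\langle\eta,\varphi\rangle=\sum_i\int\varphi_i\,d\eta_i$.

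The general problem and its value function are
$$V(b)=\inf\{F(w)\mid w\in W,\ Q(w)\le b\}.\tag{1}$$
Here $W$ is an arbitrary set, and for some $\kappa\in\{1,2\}$ we assume:

- **(A1)** $F:W\to\mathbb R$ is bounded.
- **(A2)** $Q(W)$ is a bounded subset of $W^{\kappa,\infty}(T,\mathbb R^\ell)$.
- **(A3)** $Q(w)(0)$ and $Q(w)(1)$ do not depend on $w$.

Fix an integer $\bar r\ge1$, and write $|\varphi|_{\bar r}$ for the norm in $C^{\bar r}$. Fix also a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$.

**Definition 1:** Let $V(b)<\infty$ and $k\in\mathbb N$. A measure $\eta\in\mathcal M$ is a *shadow price of rank $k$* at $b$ if $|\eta|(T)\le k$ and
$$V(b+\varphi)\le V(b)-\langle\eta,\varphi\rangle+k|\varphi|_{\bar r}\,\omega(k|\varphi|_{\bar r})\tag{2}$$
for all smooth $\varphi\ge0$ with $|\varphi|_{\bar r}\le 1/k$. It is a *shadow price* if it has some rank.

**Theorem 2:** Assume (A1)–(A3) and $0\le s<\kappa$. Let $\nu$ be a finite Borel measure with support $T$. Let $\mathcal G$ be a $G_\delta$ subset of $\mathcal M$ containing every $\eta$ such that $|\eta|\le K\nu$ for some constant $K$. Then, for generic $b\in E^s$, all shadow prices at $b$ belong to $\mathcal G$.

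**Corollary 3:** Assume (A1)–(A3) and $0\le s<\kappa$, and let $\Gamma$ be a residual subset of $T$. For generic $b\in E^s$:

1. Every shadow price at $b$ satisfies $|\eta|(T\setminus\Gamma)=0$.
2. Every shadow price at $b$ satisfies
$$\liminf_{d\downarrow0}\ \frac{\sup_t|\eta|([t,t+d]\cap T)}{d\log(1/d)}=0.\tag{3}$$
3. If $Q(w)\le b$, all the sets $\{t\mid Q_i(w)(t)=b_i(t)\}$ have Lebesgue measure zero.

## 3 Proof of the theorem on generic multipliers

For $s<\kappa$ we have $W^{\kappa,\infty}\subset E^s$, with the interpolation inequality
$$\|y\|_s\le C\|y\|_0^{1-s/\kappa}\|y\|_{W^{\kappa,\infty}}^{s/\kappa}.\tag{4}$$
We first show that a small violation of a constraint can be absorbed by a small change of the bound. The gradient estimate in the proof is Glaeser's [12].

**Lemma 4:** Given $a,L>0$, there are $C,\delta_0>0$ with the following property. Suppose that $0<\delta<\delta_0$ and
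$$\|y\|_{W^{\kappa,\infty}}\le L,\qquad y\le\delta\mathbf 1,\qquad y(0),\,y(1)\le-a\mathbf 1 .$$
Then there is $\beta\in E^s$ with $y\le\beta\le y^+$ and $\|\beta\|_s\le C\delta^{1-s/\kappa}$.

**Proof.** We may treat each component separately. Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals 1 on $[0,\infty)$. Put $\zeta(\sigma)=\sigma\chi(\sigma)$ and $\beta=\delta\zeta(y/\delta)$. Then $y\le\beta\le y^+$ and $|\beta|\le\delta$. By (4), it suffices to bound $\beta$ in $W^{\kappa,\infty}$ independently of $\delta$.

The derivative $\dot\beta=\zeta'(y/\delta)\dot y$ is bounded. If $\kappa=2$, we also have
$$\ddot\beta=\zeta'(y/\delta)\,\ddot y+\delta^{-1}\zeta''(y/\delta)\,\dot y^2 .$$
The last term vanishes unless $y(t)\ge-\delta$. For $\delta\le a/2$, such a point $t$ is at distance at least $a/(2L)$ from the endpoints. Hence $t\pm\sqrt\delta\in T$ for small $\delta$, and
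$$\delta\ \ge\ y(t\pm\sqrt\delta)\ \ge\ -\delta\pm\dot y(t)\sqrt\delta-L\delta/2 .$$
This gives $\dot y(t)^2\le(2+L/2)^2\delta$, so $\ddot\beta$ is bounded. ■

**Proof of Theorem 2.** The set $\mathcal G$ is a countable intersection of open sets. Fix one of them, $\mathcal O$, and fix $k$. Let $A$ be the set of $b\in E^s$ at which there is a shadow price of rank $k$ outside $\mathcal O$. It suffices to prove that $A$ is nowhere dense. Suppose, on the contrary, that $A$ is dense in the ball of radius $3a$ about a smooth function $b_0$. Write $y_w=Q(w)-b_0$, and let $L$ bound these functions in $W^{\kappa,\infty}$.

Some point of $A$ is within distance $a$ of $b_0-2a\mathbf 1$, and $V$ is finite there. So there is $\bar w\in W$ with $y_{\bar w}\le-a\mathbf 1$. By (A3), $y_w(0),\,y_w(1)\le-a\mathbf 1$ for all $w$. Choose $\delta$ in Lemma 4 so small that $C\delta^{1-s/\kappa}\le a$.

For $K>0$ define
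$$\Phi(w)=F(w)+K\sum_i\int y_{w,i}^+\,d\nu,\qquad m=\inf_W\Phi .$$
Then $\inf F\le m\le F(\bar w)$. Therefore $\Phi(w)\le m+1$ implies
$$K\sum_i\int y_{w,i}^+\,d\nu\le\sup F-\inf F+1 .$$
If $y_{w,i}(t)>\delta$, then $y_{w,i}>\delta/2$ at all points of $T$ within distance $\delta/(2L)$ of $t$. Since $\nu$ has full support, these intervals have $\nu$-measure bounded below, uniformly in $t$. We can thus fix $K$ so large that $\Phi(w)\le m+1$ implies $y_w\le\delta\mathbf 1$.

Choose $w_n$ with $\Phi(w_n)\le m+1/n$, and let $\beta_n$ be given by Lemma 4 for $y_{w_n}$. By density, there is $b_n\in A$ within distance $a/n$ of $b_0+\beta_n+(a/n)\mathbf 1$. Consequently,
$$Q(w_n)\ \le\ b_n\ \le\ b_0+y_{w_n}^++(2a/n)\mathbf 1 .\tag{5}$$
Let $\eta^n\notin\mathcal O$ be a shadow price of rank $k$ at $b_n$, and let $\varphi$ be as in Definition 1. By the second inequality in (5), every $w$ with $Q(w)\le b_n+\varphi$ satisfies $y_w^+\le y_{w_n}^++(2a/n)\mathbf 1+\varphi$. Since $\Phi(w)\ge m$, it follows that
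$$m\le V(b_n+\varphi)+K\sum_i\int\Big(y_{w_n,i}^++\frac{2a}{n}+\varphi_i\Big)\,d\nu .$$
By the first inequality in (5), $V(b_n)\le F(w_n)$. Using (2) and $\Phi(w_n)\le m+1/n$, we obtain
$$\langle\eta^n,\varphi\rangle\le K\sum_i\int\varphi_i\,d\nu+k|\varphi|_{\bar r}\,\omega(k|\varphi|_{\bar r})+\frac{1+2aK\ell\,\nu(T)}{n}.$$

The masses of the $\eta^n$ are at most $k$, so a subsequence converges to some $\eta^*\notin\mathcal O$. Pass to the limit, replace $\varphi$ by $\theta\varphi$, divide by $\theta$ and let $\theta\downarrow0$. This gives $\langle\eta^*,\varphi\rangle\le K\sum_i\int\varphi_i\,d\nu$ for every smooth $\varphi\ge0$. Hence $|\eta^*|\le\ell K\nu$, and $\eta^*\in\mathcal G\subset\mathcal O$, a contradiction. ■

**Proof of Corollary 3.** For assertion 1, we may suppose that $\Gamma$ is a dense $G_\delta$ set. The mass of a closed set is upper semicontinuous on $\mathcal M$, so $\{\eta\mid|\eta|(T\setminus\Gamma)=0\}$ is a $G_\delta$ set. Apply Theorem 2 with $\nu=\sum_j2^{-j}\delta_{t_j}$, where $(t_j)$ is a dense sequence in $\Gamma$.

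For assertion 2, the numerator in (3) is upper semicontinuous in $\eta$ for fixed $d$, by compactness of $T$. Hence (3) defines a $G_\delta$ set, and this set contains all measures with bounded density. Apply Theorem 2 with Lebesgue measure.

For assertion 3, take a smooth $b_0$, a number $\sigma\in(s,\kappa)$ and $d=1/N$ with $N\in\mathbb N$. The functions
$$b_d=b_0+d^\sigma\big(1-\cos(2\pi t/d)\big)\mathbf 1$$
tend to $b_0$ in $E^s$ as $d\to0$. Suppose that $\|b-b_d\|_0<d^\kappa$ and $Q(w)\le b$, and let $y_w$ and $L$ be as above. Then $y_w\le d^\kappa\mathbf 1$ at the multiples of $d$, and therefore $y_w\le(1+L)d^\kappa\mathbf 1$ on $T$. At a contact point this forces
$$1-\cos(2\pi t/d)\le(2+L)d^{\kappa-\sigma}.$$
The measure of this set of points tends to zero with $d$. So, for each $j$, there is a dense open set of bounds for which all contact sets have measure less than $1/j$. ■

## 4 The control problem with mixed and pure constraints

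For $b\in C(T,\mathbb R^\ell)$ we consider the problem
$$\begin{array}{ll}\min&\displaystyle F=\int_0^1f(x,u,t)\,dt\\ s.t.&\dot x=h(x,u,t)\ \ a.e.,\qquad x(0)=\bar x_0,\quad x(1)=\bar x_1,\\ &g(x,u,t)\le0,\quad u(t)\in U\ \ a.e.,\\ &q(x(t),t)\le b(t)\quad\forall t\in T.\end{array}\tag{6}$$
Here $x\in\mathbb R^n$, $U\subset\mathbb R^m$ is compact and convex, and $g$ has $p\ge0$ components. The functions $f,h,g$ and their first derivatives in $(x,u)$ are continuous.

We assume that each $q_i$ has a *finite order* $r_i\ge1$. This means that the functions
$$q_i^0=q_i,\qquad q_i^{j+1}=\partial_tq_i^j+\partial_xq_i^j\,h$$
are independent of $u$ and of class $C^2$ for $j<r_i$. We put
$$\kappa=\min\{2,r_1,\dots,r_\ell\},\qquad\bar r=\max_ir_i .$$

A feasible process $(x_0,u_0)$ is an *$L_1$-local minimum* if it is optimal among feasible processes with $\|u-u_0\|_{L_1}$ small. Global minima and strong local minima have this property. It is a *weak minimum* if the same holds with the $L_\infty$ norm.

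Fix a feasible process, and evaluate all the data along it. Let
$$R_i=\{t\mid q_i(x_0(t),t)=b_i(t)\}.$$
For $\varepsilon>0$ we introduce the following objects:

1. The sets $A_j=\{t\mid g_j\ge-\varepsilon\}$ and $T_i=\{t\in T\mid\operatorname{dist}(t,R_i)\le\varepsilon\}$. Each $T_i$ is a finite union of intervals.
2. The matrix $M(t)$ whose rows are $\partial_ug_j$ for those $j$ with $t\in A_j$, and $\partial_uq_i^{r_i}$ for those $i$ with $t\in T_i$.
3. The symmetric convex set $S(t)=\{v\mid u_0(t)\pm v\in U\}$.
4. The Banach space $X\subset L_\infty$ whose closed unit ball is $\{v\mid v(t)\in S(t)\ a.e.\}$.

For $v\in L_\infty$, let $z$ solve the variational system
$$\dot z=h_xz+h_uv,\qquad z(0)=0,\tag{7}$$
and put $\delta g=g_xz+g_uv$ and $\delta q=q_xz$. Differentiation gives
$$(\delta q_i)^{(j)}=\partial_xq_i^j\,z\quad(j<r_i),\qquad(\delta q_i)^{(r_i)}=\partial_xq_i^{r_i}z+\partial_uq_i^{r_i}v.\tag{8}$$

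**Definition 5:** A feasible process is *regular* if $q(\bar x_0,0)<b(0)$ in every component and, for some $\varepsilon>0$, the following conditions hold.

- **(R1)** For almost every $t$ at which $M(t)$ has rows, $M(t)S(t)$ contains the closed ball of radius $\varepsilon$ about the origin.
- **(R2)** For every $\xi\in\mathbb R^n$ there is $v\in X$ with $z(1)=\xi$, $\delta g_j=0$ a.e. on $A_j$, and $\delta q_i=0$ on $T_i$, for all $i,j$.

Condition (R1) is modelled on condition (20) of [5]. We use $M$ in place of $g_u$, and the symmetric part of $U-u_0(t)$ in place of the whole set. Conditions of this kind are the usual linear independence and controllability hypotheses of second order theory [4, 16]. Bang arcs are allowed away from the active constraints.

Choose $0<\varepsilon'<\varepsilon$ so small that the sets $T_i'=\{t\in T\mid\operatorname{dist}(t,R_i)\le\varepsilon'\}$ do not contain 0. For small $v\in X$, let $x_v$ be the trajectory starting at $\bar x_0$ with control $u_0+v$, and let $F(v)$ be its cost. Define
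$$\Psi(v)=\Big(x_v(1),\ \big(g_j(x_v,u_0+v,\cdot)|_{A_j}\big)_j,\ \big(q_i(x_v,\cdot)|_{T_i'}\big)_i\Big),$$
with values in
$$Y=\mathbb R^n\times\prod_jL_\infty(A_j)\times\prod_iW^{r_i,\infty}(T_i').$$
The time derivatives of $q_i(x_v,\cdot)$ are the functions $q_i^j$ evaluated along the process. Hence $\Psi$ is of class $C^1$, and $D\Psi(0)v=(z(1),\delta g,\delta q)$, with the corresponding restrictions.

The next two lemmas are of a known type, and we prove them in the form that we need. For the first, compare [4]. The $L_1$ estimate used in the second follows the idea of [8] and [5].

**Lemma 6:** At a regular process, $D\Psi(0)$ is surjective. Moreover, there is $C$ such that every $\gamma\in L_\infty(T,\mathbb R^p)$ admits $v\in X$ with $\delta g_j=\gamma_j$ on $A_j$ for all $j$, and $\|v\|_{L_1}\le C\|\gamma\|_{L_1}$.

**Proof.** By (R1) and measurable selection, $M(t)$ has a measurable right inverse $M^+(t)$ with columns in $\varepsilon^{-1}S(t)$. Given bounded functions $\gamma_j$ and $\pi_i$, consider the equations
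$$\delta g_j=\gamma_j\ \text{ on }A_j,\qquad(\delta q_i)^{(r_i)}=\pi_i\ \text{ on }T_i .$$
By (8), they have the form $Mv+Dz=(\gamma,\pi)$ with a bounded matrix $D(t)$. Substitute the feedback $v=M^+((\gamma,\pi)-Dz)$ in (7), with $v=0$ where $M$ has no rows. This gives a solution $v\in X$ with $\|v\|_{L_1}\le C\|(\gamma,\pi)\|_{L_1}$. The choice $\pi=0$ proves the second assertion.

Now let $\varphi_i\in W^{r_i,\infty}(T_i')$ be given. We define $\pi$ on the components of the sets $T_i$ in increasing order of their left endpoints. Let $c$ be such an endpoint, for the index $i$. The derivatives of $\delta q_i$ at $c$ of orders less than $r_i$ are determined by $z(c)$, hence by the choices already made. Since $c\notin T_i'$, we can extend $\varphi_i$ to a $W^{r_i,\infty}$ function on this component having those derivatives at $c$. Let $\pi_i$ be the derivative of order $r_i$ of the extension.

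Then $\delta q_i=\varphi_i$ on $T_i'$ and $\delta g_j=\gamma_j$ on $A_j$. Adding a variation given by (R2), we obtain any prescribed value of $z(1)$. ■

Define the Hamiltonian $\mathcal H=\psi^{\mathrm T}h-\rho^{\mathrm T}g-\lambda_0f$. A *system of multipliers* consists of $\lambda_0\ge0$, $\lambda\in\mathbb R^n$, $0\le\rho\in L_\infty$, $\eta\in\mathcal M$ and a function $\psi$ of bounded variation such that $\rho_jg_j=0$ a.e., $\operatorname{supp}\eta_i\subset R_i$, and
$$\psi^{\mathrm T}(t)=-\lambda^{\mathrm T}+\int_t^1\mathcal H_x\,d\tau-\sum_i\int_{(t,1]}\partial_xq_i\,d\eta_i,\tag{9}$$
$$\mathcal H_u\,(u-u_0(t))\le0\qquad\forall u\in U,\ \ a.e.\ t\in T.\tag{10}$$
Integration by parts shows that (9) implies, for all $v\in L_\infty$,
$$\lambda_0DF(0)v+\lambda^{\mathrm T}z(1)+\int_0^1\rho^{\mathrm T}\delta g\,dt+\langle\eta,\delta q\rangle=-\int_0^1\mathcal H_uv\,dt.\tag{11}$$
By (10), the right side vanishes on $X$. Regarding $\Lambda=(\lambda,\rho,\eta)$ as a functional on $Y$, we get
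$$\lambda_0DF(0)+\Lambda\circ D\Psi(0)=0\quad\text{on }X.\tag{12}$$

**Lemma 7:** A regular weak minimum has exactly one system of multipliers with $\lambda_0=1$. Every other system is a nonnegative multiple of it.

**Proof.** Uniqueness follows from (12) and Lemma 6, which also show that $\Lambda=0$ when $\lambda_0=0$.

For existence we use the Karush-Kuhn-Tucker theorem of Zowe and Kurcyusz [19]. It applies to a local minimum $u_0$ of a $C^1$ functional under constraints $u\in\mathcal U$ and $\Theta(u)\in\mathcal K$. Here $\Theta$ is a $C^1$ map of Banach spaces, $\mathcal U$ is closed and convex, and $\mathcal K$ is a closed convex cone. Normal multipliers exist provided that
$$D\Theta(u_0)\big[\operatorname{cone}(\mathcal U-u_0)\big]-\operatorname{cone}\big(\mathcal K-\Theta(u_0)\big)$$
is the whole target space.

Let $\mathcal U\subset L_\infty$ be the set of controls with values in $U$, and let
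$$\Theta=(x(1)-\bar x_1,\ g,\ q-b)\in\mathbb R^n\times L_\infty\times C .$$
The cone $\mathcal K$ consists of the triples whose first component is zero and whose other components are nonpositive. By Lemma 6, there are variations in $X\subset\operatorname{cone}(\mathcal U-u_0)$ with arbitrary $z(1)$ and with $\delta g_j$, $\delta q_i$ equal to any negative constant on $A_j$, $T_i'$. Outside these sets the constraints are uniformly inactive. Thus the displayed condition holds.

We obtain $\lambda\in\mathbb R^n$, a positive functional $y^*$ on $L_\infty$ and $\eta\in\mathcal M$, satisfying complementarity and
$$DF(0)v+\lambda^{\mathrm T}z(1)+y^*(\delta g)+\langle\eta,\delta q\rangle\ge0\qquad\text{for }v\in\mathcal U-u_0.\tag{13}$$
The left side of (13) vanishes on $X$. By complementarity, $y^*(\gamma)$ depends only on the restrictions $\gamma_j|_{A_j}$. The other three terms in (13) are bounded by $C\|v\|_{L_1}$, so Lemma 6 gives $|y^*(\gamma)|\le C\|\gamma\|_{L_1}$. Hence $y^*$ is represented by a function $\rho\in L_\infty$.

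Define $\psi$ by the linear equation (9), with $\lambda_0=1$. By (11) and (13), $\int\mathcal H_uv\,dt\le0$ for all $v\in\mathcal U-u_0$, which is equivalent to (10). ■

**Theorem 8 (Generic continuity of the costate):** Consider problem (6) under the above assumptions. Let $0\le s<\min\{2,r_1,\dots,r_\ell\}$, and let $\Gamma$ be a residual subset of $T$. There is a residual set $\mathcal B\subset E^s$ with the following property.

Let $b\in\mathcal B$, and let $(x_0,u_0)$ be a regular process which is an $L_1$-local minimum, or a weak minimum with continuous control. Then its multipliers satisfy:

- **(a)** The measure $\eta$ has no atoms, and the costate $\psi$ is continuous on $T$.
- **(b)** Each $R_i$ has Lebesgue measure zero, and each $\operatorname{supp}\eta_i$ is empty or a Cantor set.
- **(c)** The measure $|\eta|$ is concentrated on a subset of $\Gamma$ of Hausdorff dimension 0, while every Borel set of positive $|\eta|$-measure has packing dimension 1.
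- **(d)** If $\eta\ne0$, then $\psi$ is the sum of a Lipschitz function and a nonconstant continuous function whose derivative vanishes almost everywhere. In particular, $\psi$ is not piecewise absolutely continuous.

**Proof.** We reduce (6) to countably many problems of the form (1). Take $N\in\mathbb N$, a rational $c>0$, an $\mathbb R^m$-valued polynomial $\bar u$ with rational coefficients, and either the $L_1$ or the $L_\infty$ norm. Let $W$ be the set of processes satisfying all constraints of (6) except $q\le b$, and also
$$\|x\|_\infty<N,\qquad\|u-\bar u\|<c .$$
Put $Q(x,u)=q(x(\cdot),\cdot)$.

Conditions (A1)–(A3) hold, because the data are evaluated on the compact set $\{|x|\le N\}\times U\times T$, the orders are at least $\kappa$, and the endpoints are fixed. Let $\omega$ be a common modulus of continuity, on this compact set, of the first derivatives in $(x,u)$ of $f,h,g$ and all the $q_i^j$. It depends on $N$, but not on $b$ or on the process.

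The polynomials $\bar u$ are dense in $L_1$ and in $C$. Hence each minimum considered in the theorem belongs to one of these sets $W$ and attains the infimum (1) for it. We need the following fact.

**Lemma 9:** If a regular process $(x_0,u_0)\in W$ attains the infimum (1), then its multiplier $\eta$, normalized by $\lambda_0=1$, is a shadow price at $b$.

**Proof.** Such a process is a weak minimum, so Lemma 7 applies. Below, $C$ may depend on the process. Gronwall's inequality gives, for small $v\in X$,
$$\|x_v-x_0\|_\infty\le C\|v\|_X,\qquad\|x_v-x_0-z\|_\infty\le C\|v\|_X\,\omega(C\|v\|_X).$$
Expanding $f$, $g$ and the $q_i^j$ to first order, we deduce
$$|F(v)-F(0)-DF(0)v|+\|\Psi(v)-\Psi(0)-D\Psi(0)v\|_Y\le C\|v\|_X\,\omega(C\|v\|_X).\tag{14}$$

By the Lyusternik–Graves theorem [10], a $C^1$ map of Banach spaces with surjective derivative at a point is open at a linear rate there. Hence, for every smooth $\varphi\ge0$ with $|\varphi|_{\bar r}$ small, there is $v\in X$ with
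$$\Psi(v)=\Psi(0)+(0,0,\varphi),\qquad\|v\|_X\le C|\varphi|_{\bar r}.$$
The control $u_0+v$ takes values in $U$, the endpoint is unchanged, and $g_j$ is unchanged on $A_j$. On $T_i'$, the function $q_i$ increases by exactly $\varphi_i$. Outside $A_j$ and $T_i'$ the constraints are uniformly inactive, and they remain so for small $\varphi$. Thus $(x_v,u_0+v)\in W$ and $Q(x_v,u_0+v)\le b+\varphi$.

Finally, $\Lambda(\Psi(v)-\Psi(0))=\langle\eta,\varphi\rangle$. By (12) and (14),
$$V(b+\varphi)\le F(v)\le V(b)-\langle\eta,\varphi\rangle+C|\varphi|_{\bar r}\,\omega(C|\varphi|_{\bar r}).$$
This is (2) for large $k$. ■

We return to the theorem. The Liouville numbers form a residual set of Hausdorff dimension zero [17], so we may replace $\Gamma$ by its intersection with this set. Let $\mathcal B$ be the intersection, over our countable family of sets $W$, of the residual sets given by Corollary 3. For $b\in\mathcal B$, Lemma 9 shows that the multipliers in the theorem satisfy the conclusions of that corollary.

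Relation (3) excludes atoms, and then (9) shows that $\psi$ is continuous. This proves (a).

The sets $R_i$ are null by assertion 3 of the corollary. Thus $\operatorname{supp}\eta_i$ is compact and nowhere dense, and by (a) it has no isolated points. This proves (b).

The first part of (c) is assertion 1 of the corollary. By (3), at every $t$,
$$\limsup_{d\downarrow0}\frac{\log|\eta|([t-d,t+d])}{\log d}\ge1 .$$
A Borel set of positive measure on which this inequality holds has packing dimension at least 1 [11, Proposition 2.3]. This completes (c).

The second term of (9) is Lipschitz, and the last is continuous and singular. By Lemma 6, the values $\delta q_i(t)$ for the indices with $t\in R_i$ can be prescribed arbitrarily. So the corresponding gradients $\partial_xq_i$ are linearly independent at each $t$. Therefore the vector measure $\sum_i\partial_xq_i\,d\eta_i$ vanishes only if $\eta=0$, which proves (d). ■

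## 5 Sharpness of the assumptions

The first example shows that the case $\eta\ne0$ of Theorem 8 occurs for every order. It also shows that (a) fails at $s=2$.

**Example 10:** Let $r\ge1$. Minimize $\frac12\int_0^1u^2dt$ subject to
$$y^{(r)}=u,\quad|u|\le1,\quad y\le b,\quad y^{(j)}(0)=y^{(j)}(1)=0\ \ (j<r).$$
For small $\delta>0$, put $b_\delta=(t-\frac12)^2-\delta$ and $\Omega=\{b\mid\|b-b_\delta\|_0<\delta/2\}$.

Omit the control bound at first. Take a smooth $\chi:T\to[0,1]$ with support in $(0,1)$ and equal to 1 on $[\frac14,\frac34]$. The function $\tilde y=-3\delta\chi$ has cost $O(\delta^2)$, and $b-\tilde y\ge\delta$ for all $b\in\Omega$. This convex problem therefore has a unique solution $y$ and a multiplier $\eta$, with $(-1)^ry^{(2r)}=-\eta$.

Since $y$ minimizes the Lagrangian, comparison with $\tilde y$ gives $\delta\,\eta(T)\le C\delta^2$. The boundary conditions then yield
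$$\|y\|_{W^{2r-1,\infty}}\le C\delta .$$
For small $\delta$ it follows that $|u|\le\frac12$ and that the contact set lies in $[\frac14,\frac34]$. So $y$ solves the original problem and satisfies (R1). Controls supported in $[\frac78,1]$ give (R2). Also $\eta\ne0$, since otherwise $y=0$, whereas $b(\frac12)<0$. Thus, for $s<\min\{2,r\}$ and generic $b\in\Omega\cap E^s$, the multiplier is a nonzero Cantor measure.

Now let $r\ge2$ and $b\in\Omega\cap C^2$ with $\ddot b>1$. Since $|\ddot y|\le C\delta<1$, the nonnegative function $b-y$ is strictly convex and has only one zero. Hence $\eta$ is a nonzero Dirac mass and $\psi$ jumps. This happens on a nonempty open subset of $C^2$.

If we take $b=b_\delta$ and add the inactive mixed constraint $u-2\le0$, all hypotheses of [5, Theorem 6] hold, but no nontrivial system of multipliers has a continuous costate.

**Example 11:** For first order constraints, (b) and (d) fail at $s=1$. Minimize
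$$\int_0^1\Big(\tfrac12\big((|u|-1)^+\big)^2-x\Big)dt$$
subject to $\dot x=u$, $|u|\le2$, $x(0)=x(1)=0$ and $x\le b$. Let $b$ belong to the open subset of $C^1$ defined by $0<b<\frac14$ and $|\dot b|<1$.

There are $a,c\in(0,\frac14)$ with $a+a^2/2=b(a)$ and $c+c^2/2=b(1-c)$. Put
$$\begin{array}{lll}\psi=a-t,&u=1+\psi&\text{on }[0,a],\\ \psi=0,&u=\dot b&\text{on }[a,1-c],\\ \psi=1-c-t,&u=-1+\psi&\text{on }[1-c,1].\end{array}$$
This process is feasible. It satisfies (9) and (10) with $\lambda_0=1$ and $\eta$ equal to Lebesgue measure on $[a,1-c]$, so it is optimal by convexity. It is regular because $|u|\le\frac54$ and the contact set avoids the endpoints.

**Example 12:** Regularity cannot be dropped, even for a controllable first order system. Minimize $-\int_0^1x\,dt$ subject to
$$\dot x=u,\quad|u|\le1,\quad x(0)=x(1)=0,\quad x\le b,$$
where $b\in C$ and $0<b<\frac12$. The largest feasible trajectory is optimal.

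For generic $b$, the contact set is null by Corollary 3. Moreover, neither $b(t)+t$ nor $b(t)-t$ has two local minimum points with the same value. Indeed, having different minima on two given disjoint closed rational intervals is an open and dense condition.

Suppose that, for such a $b$, a nontrivial system of multipliers has a continuous costate. Then $d\psi=-\lambda_0dt+d\eta$, the measure $\eta$ has no atoms, and $u=\operatorname{sign}\psi$ wherever $\psi\ne0$. If $\psi(\tau)\ne0$ at some $\tau\in\operatorname{supp}\eta$, then $x$ has constant slope $\pm1$ near $\tau$ and touches $b$ infinitely often there. This was excluded, so $\psi=0$ on $\operatorname{supp}\eta$.

If $\eta\ne0$, its support is a Cantor set. On a gap between two of its points, $\psi$ has slope $-\lambda_0$ and vanishes at both ends, so $\lambda_0=0$. But then $\psi$ increases by $\eta(T)>0$ between the first and last points of the support, a contradiction.

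Hence $\eta=0$, and $\psi$ is affine, nonincreasing and not identically zero. The endpoint conditions force $x=\min\{t,1-t\}$, which is not feasible. Thus the costate generically jumps in this problem.

**Example 13:** Theorem 8 fails for weak minima with discontinuous control. Minimize $\int_0^1(\frac12u_1^2-u_2^2)\,dt$ subject to
$$\dot x=u_1+u_2,\quad u\in[-1,1]^2,\quad x(0)=x(1)=0,\quad x\le b,$$
where $\|b-\frac14\|_0<\frac1{100}$.

Let $\tau$ minimize $b(t)+\frac18|t-\frac12|$. Then $|\tau-\frac12|<0.16$ and $b(t)\ge b(\tau)-\frac18|t-\tau|$ on $T$. Let $x_0$ be the piecewise affine function joining $(0,0)$, $(\tau,b(\tau))$ and $(1,0)$. Its slopes have modulus in $(\frac13,\frac45)$, so it is feasible and touches $b$ only at $\tau$.

Take $u_2=1$ before $\tau$ and $u_2=-1$ after $\tau$, and put $\psi=u_1=\dot x_0-u_2$. Then $|\psi|<\frac23$, and $\psi$ is a step function with a jump $\mu>0$ at $\tau$. The cost of any feasible process equals
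$$\int_0^1\Big(\tfrac12u_1^2-u_2^2-\psi\,(u_1+u_2)\Big)dt-\mu\,x(\tau).$$
Our process minimizes the last term, and it minimizes the integrand among control values within distance $\frac12$. It is therefore a weak minimum. Variations of $u_1$ show that it is regular, and its multiplier is $\eta=\mu\delta_\tau$. This holds for every $b$ in an open subset of $C$.

**Remark 14:** Theorem 8 is a statement about category, and it has no analogue for Wiener measure. Abramson and Evans [1] proved that a two-sided Brownian path meets each of its $\alpha$-Lipschitz minorants in a discrete set. If a Lipschitz function lies below the path on $T$, its contact points in a compact subinterval of $(0,1)$ belong to that set for large $\alpha$. So, when $b$ is a constant plus a Brownian path, $\eta$ is almost surely purely atomic, and the costate of a regular minimum is continuous only if $\eta=0$.

Our regularity conditions also keep the multiplier of the mixed constraint a function. Without them a further measure may enter the adjoint equation [9], and we have not studied its generic type.
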